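# Scale Invariant Discriminant Analysis in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the misclassification rate of scale invariant discriminant analysis for two Gaussian classes, with no condition on the dimension, the correlation matrix, the means or the tuning parameter. For equal sample sizes, estimating the feature variances changes the error rate by at most $Cn^{-1/4}\sqrt{\log n}$ in expectation, where $C$ is an absolute constant. This holds even when the dimension is too large for the variances to be estimated uniformly. The exponent $1/4$ is optimal, and the logarithm disappears away from the interpolation threshold. We also give explicit finite-sample approximations of the error rate. In the proportional regime they yield the limit of Li, Wang, Yin and Zheng (2025) at the optimal rate $n^{-1/2}$, with no upper bound on the correlation eigenvalues. For unequal sample sizes, we give a bias correction that is valid in every dimension.

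*Key words and phrases:* Bias correction, dimension effect, discriminant analysis, non-asymptotic bound, sample correlation matrix, scale invariant.

## 1. Introduction

The linear discriminant rule of Fisher (1936) inverts the sample covariance matrix, so it has to be modified when there are many features. Two standard modifications are to keep only the diagonal of that matrix (DLDA; Dudoit, Fridlyand and Speed, 2002) and to add a multiple of the identity (RLDA; Friedman, 1989).

The effect of the dimension $p$ on these rules has been studied in detail. Bickel and Levina (2004) and Fan and Fan (2008) bounded the error of DLDA when $\log p$ is small relative to the sample size. For $p$ proportional to the sample size, Dobriban and Wager (2018) and Wang and Jiang (2018) found the limiting error of RLDA. Zhang et al. (2025) proved a high-probability version with accuracy $n^{-(1-\varepsilon)/2}$. They assume that the covariance matrix, the Mahalanobis distance and the dimension ratios are bounded.

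Consider independent samples $x_{i,1},\dots,x_{i,n_i}\sim N(u_i,\Sigma)$ in $\mathbb R^p$, $i=1,2$, where $n_i\ge2$ and $\Sigma$ is positive definite. Let $\bar x_1,\bar x_2$ be the sample means, and let $S_n$ be the pooled sample covariance matrix, which has $n=n_1+n_2-2$ degrees of freedom. For $\lambda>0$, scale invariant discriminant analysis (SIDA) assigns $x$ to the first class when

$$\Big(x-\frac{\bar x_1+\bar x_2}{2}\Big)^{\mathrm T}\big[S_n+\lambda\,\mathrm{diag}(S_n)\big]^{-1}(\bar x_1-\bar x_2)>0. \tag{1.1}$$

This is RLDA applied to standardized features. The *oracle rule* is (1.1) with $\mathrm{diag}(\Sigma)$ in place of $\mathrm{diag}(S_n)$.

Li et al. (2025, Theorem 2) found the limit in probability of the error of SIDA. They assume that $p/n_i\to y_i\in(0,\infty)$ and that the correlation eigenvalues are bounded above and below. They also fix $\lambda$ and the Mahalanobis distance, and require certain spectral quantities to converge.

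Their proof reduces SIDA to the oracle rule through the uniform consistency of the sample variances. The same device underlies the results of El Karoui (2009) and Heiny (2022) on sample correlation matrices; see Jiang, Zhu and Li (2025) for the difficulties when $p/n\to\infty$. The device has two limitations. The sample variances need not be uniformly consistent once $\log p$ is of order $n$. Moreover, under strong correlation, a small error in the scales can turn the discriminant vector toward a direction of very large variance.

This paper overcomes both limitations. Put

$$\tau=\frac1{n_1}+\frac1{n_2},\qquad \beta=\frac1{n_1}-\frac1{n_2},\qquad \nu=\sqrt{\tau+p\beta^2}.$$

When $n_1=n_2$, the quantity $\nu$ is of order $n^{-1/2}$ whatever the dimension. The results are as follows.

- The error rates of SIDA and the oracle rule differ by at most $C\sqrt{\nu\log n}$ in expectation, with no further assumption (Theorem 1). The order $\sqrt\nu$ is attained (Example 2).
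- The error of SIDA has explicit finite-sample approximations (Theorem 2). In a setting wider than that of Li et al. (2025), the accuracy is $n^{-1/2}$, which is optimal (Corollary 1 and Example 3).
- A new intercept correction removes the term $p\beta^2$ (Proposition 1). The existing correction can be no better than guessing when $p/n^3\to\infty$ (Example 3).

The deterministic formula in Theorem 2 is not new. It is the RLDA formula of Wang and Jiang (2018) and Zhang et al. (2025), evaluated at the correlation matrix. Lemma 4, which treats the oracle rule, is a Gaussian variant of the dimension-free estimates of Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024). Its proof uses standard linearization and integration by parts (Knowles and Yin, 2017; Pastur and Shcherbina, 2011). Lemma 1 splits the spectrum into a head and a tail, as in Bartlett et al. (2020). What is new is the control of the estimated scales and the size of their effect.

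Section 2 gives the theorems, the bias correction and the examples. Section 3 lists what remains open, and the Appendix contains the proofs.

## 2. Scale Invariant Discriminant Analysis

Both rules are unchanged when the features are rescaled, so we take $\Sigma$ equal to its correlation matrix $R$. Then

$$S_n=X^{\mathrm T}X/n,\qquad X=ZR^{1/2},\qquad \bar x_i=u_i+n_i^{-1/2}R^{1/2}z_i,$$

where the $n\times p$ matrix $Z$ and the vectors $z_1,z_2$ have independent $N(0,1)$ entries. Put $D=\mathrm{diag}(S_n)$ and

$$u=R^{-1/2}(u_1-u_2),\qquad \hat u=u+\frac{z_1}{\sqrt{n_1}}-\frac{z_2}{\sqrt{n_2}}=u+\sqrt\tau\,g,\qquad g\sim N(0,I).$$

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\Phi$ be the standard normal distribution function, and let $\Psi(a,x)=\Phi\{-a/(2x)\}$. For a symmetric matrix $M$, define

$$a_i(M)=\Big\{u+(-1)^i\Big(\frac{z_1}{\sqrt{n_1}}+\frac{z_2}{\sqrt{n_2}}\Big)\Big\}^{\mathrm T}M\hat u,\qquad \mathcal R(M)=\frac12\sum_{i=1}^2\Psi\big(a_i(M),\|M\hat u\|\big).$$

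With equal prior probabilities, the conditional misclassification rates of SIDA and of the oracle rule are $\mathcal R_n=\mathcal R(A)$ and $\mathcal R_n^o=\mathcal R(B)$, where

$$A=R^{1/2}(S_n/\lambda+D)^{-1}R^{1/2},\qquad B=R^{1/2}(S_n/\lambda+I)^{-1}R^{1/2}.$$

Set

$$\bar a_i(M)=u^{\mathrm T}Mu+(-1)^i\beta\,\mathrm{tr}M,\qquad \sigma(M)^2=\|Mu\|^2+\tau\|M\|_F^2 .$$

The terms in $z_1^{\mathrm T}Mz_2$ cancel in $a_i(M)$. For fixed $M$, the moment formulas for Gaussian quadratic forms therefore give

$$\begin{aligned}&\mathbb E\,a_i(M)=\bar a_i(M),&&\mathrm{Var}\,a_i(M)\le4\tau\sigma(M)^2,\\ &\mathbb E\|M\hat u\|^2=\sigma(M)^2,&&\mathrm{Var}\,\|M\hat u\|^2\le4\tau\|M\|^2\sigma(M)^2.\end{aligned}\tag{2.1}$$

In general $\|A-B\|$ is not small relative to $\|B\|$. We instead place $A-B$ between $-H$ and $H$ for a positive semidefinite matrix $H$. We then show that $H$ is small relative to $B$ in Frobenius norm and in the single direction $u$.

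### 2.1. Main results

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n_1,n_2,p,\Sigma,u_1,u_2$ and $\lambda>0$,*

$$\mathbb E|\mathcal R_n-\mathcal R_n^o|\le C\sqrt{\nu\log n}.$$

*The bound also holds when $\lambda$ is any positive measurable function of the residuals $x_{i,j}-\bar x_i$.*

From now on $\lambda$ is deterministic. Let $\kappa$ be the unique positive solution of

$$\frac\lambda\kappa+\frac1n\mathrm{tr}\{R(R+\kappa I)^{-1}\}=1, \tag{2.2}$$

and put

$$T=R(R+\kappa I)^{-1},\qquad \gamma=\frac{\mathrm{tr}\,T^2}{n}<1,\qquad \chi=\frac{\sqrt\tau\,\|T\|}{\sigma(T)}\le\frac{\|T\|}{\|T\|_F}.$$

The number $1-\gamma$ measures the distance from the interpolation threshold. Since $\kappa\,\mathrm{tr}\,T\le \mathrm{tr}R=p$, equation (2.2) gives

$$\kappa\le\lambda+p/n,\qquad 1-\gamma\ge\lambda/\kappa. \tag{2.3}$$

Define a deterministic and a random approximation by

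$$\bar{\mathcal R}_n=\frac12\sum_{i=1}^2\Phi\left(-\sqrt{1-\gamma}\;\frac{u^{\mathrm T}Tu+(-1)^i\beta\,\mathrm{tr}\,T}{2\sqrt{\|Tu\|^2+\tau\,\mathrm{tr}\,T^2}}\right),$$

$$\tilde{\mathcal R}_n=\frac12\sum_{i=1}^2\Phi\left(-\sqrt{1-\gamma}\;\frac{u^{\mathrm T}Tu+(-1)^i\beta\,\mathrm{tr}\,T}{2\|T(u+\sqrt\tau g)\|}\right).$$

**Theorem 2.** *There are absolute constants $C$ and $K$ such that, for all $n_1,n_2,p,\Sigma,u_1,u_2$ and $\lambda>0$,*

$$\mathbb E|\mathcal R_n-\bar{\mathcal R}_n|\le C(1-\gamma)^{-K}(\nu+\chi), \tag{2.4}$$

$$\mathbb E|\mathcal R_n-\tilde{\mathcal R}_n|+\mathbb E|\mathcal R_n-\mathcal R_n^o|\le C(1-\gamma)^{-K}\sqrt\nu. \tag{2.5}$$

When $\chi$ is not small, $\mathcal R_n$ may remain random in the limit, as in Example 2. Inequality (2.5) then describes its distribution.

**Corollary 1.** *Let $c\ge1$. Suppose that $p\le cn$, $\min(n_1,n_2)\ge n/c$ and $1/c\le\lambda\le c$. If at least $k$ eigenvalues of $R$ are at least $1/c$, then*

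$$\mathbb E|\mathcal R_n-\bar{\mathcal R}_n|\le C_c\,(n^{-1/2}+k^{-1/2}),$$

*where $C_c$ depends only on $c$.*

Indeed, $\nu\le C_cn^{-1/2}$, and (2.3) bounds both $\kappa$ and $(1-\gamma)^{-1}$. Also $\chi\le1/\|T\|_F\le(1+c\kappa)k^{-1/2}$.

**Remark 1.** Under the assumptions of Li et al. (2025) we can take $k=p$, so the rate is $n^{-1/2}$. To match their notation, let $\theta=\lambda/\kappa$. Equation (2.2) is the Marčenko–Pastur equation, and $d\kappa/d\lambda=(1-\gamma)^{-1}$. Hence

$$\frac{\mathrm{tr}\,T}{p\theta}\to h_1,\qquad \frac{\mathrm{tr}\,T^2}{p\theta^2(1-\gamma)}\to h_2,\qquad \frac1{\theta^2(1-\gamma)}\to(1+yh_1)^2+yh_2 .$$

Thus $\bar{\mathcal R}_n$ tends to their limit, subject to one correction. Their condition (C3) defines $f_2(t)$ through $(R+tI)^{-2}$, whereas $\|Tu\|^2$ requires $R(R+tI)^{-2}$, as in Wang and Jiang (2018). The two definitions agree when $R=I$.

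### 2.2. Bias correction

The term $\beta\,\mathrm{tr}A$ in $\bar a_i(A)$ is an intercept bias. Li et al. (2025) estimate it by applying the RLDA estimator of Wang and Jiang (2018) to the sample correlation matrix. That estimator ignores the bias of $D^{-1}$. This bias is known to matter for diagonal rules and scale invariant tests (Huang, Tong and Zhao, 2010; Feng and Sun, 2015).

One held-out degree of freedom gives a conditionally unbiased estimator. Put

$$r=\frac{x_{1,1}-x_{1,2}}{\sqrt2},\qquad S_n'=\frac{nS_n-rr^{\mathrm T}}{n-1},\qquad \Omega=[S_n'+\lambda\,\mathrm{diag}(S_n')]^{-1}.$$

Assign $x$ to the first class when

$$\Big(x-\frac{\bar x_1+\bar x_2}2\Big)^{\mathrm T}\Omega(\bar x_1-\bar x_2)+\frac\beta2\,r^{\mathrm T}\Omega r>0. \tag{2.6}$$

This rule is scale invariant. Its oracle version uses $\mathrm{diag}(\Sigma)$ in $\Omega$.

**Proposition 1.** *For deterministic $\lambda$, Theorems 1 and 2 hold for rule (2.6) and its oracle version, with two changes: $\beta$ is replaced by $0$ in $\nu$, $\bar{\mathcal R}_n$ and $\tilde{\mathcal R}_n$, and $\kappa,\gamma$ are computed with $n-1$ in place of $n$. In particular, $\nu=\sqrt\tau$ for every $p$.*

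### 2.3. Examples

**Example 1 (strong correlation).** Let all off-diagonal entries of $R$ equal $1/2$. This is Case 5 in the simulations of Li et al. (2025). Their theorem does not cover it, because $\|R\|=(p+1)/2$. Corollary 1 gives the rate $n^{-1/2}$ in the proportional regime.

If $p\ge2n\ge8$, every eigenvalue of $T$ except the largest is at most $\mathrm{tr}\,T/p\le1/2$. Hence $\gamma\le3/4$. For $n_1=n_2$, the bound (2.5) is then $Cn^{-1/4}$, for all such $p$ and all $\lambda$.

**Example 2 (the exponent $1/4$ is optimal).** Let $p=3$, $\lambda=1$, $n_1=n_2\to\infty$ and $h=\tau^{1/4}=\sqrt\nu$. Take $R=(1-h^2)R_0+h^2I$ and $u_1-u_2=hv$, where

$$R_0=\begin{pmatrix}1&0&2^{-1/2}\\0&1&2^{-1/2}\\2^{-1/2}&2^{-1/2}&1\end{pmatrix},\qquad v=\tfrac12(1,1,-\sqrt2)^{\mathrm T}.$$

The Mahalanobis distance is $1$, and $\gamma\to0$. Both $(\mathcal R_n-\mathcal R_n^o)/h$ and $(\mathcal R_n-\tilde{\mathcal R}_n)/h$ converge in law to an almost surely nonzero limit. The error rate $\mathcal R_n$ itself has a nondegenerate limit.

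Together with (2.5), this determines the worst-case cost of estimating the scales. For $n_1=n_2\to\infty$,

$$\sup\big\{\mathbb E|\mathcal R_n-\mathcal R_n^o|:\ p,\Sigma,u_1,u_2,\lambda\ \text{ with }\gamma\le1/2\big\}\asymp n^{-1/4}.$$

**Example 3 (unequal sample sizes).** Let $\Sigma=I$, $n_2=2n_1\to\infty$ and $u_1-u_2=(\sqrt s,0,\dots,0)^{\mathrm T}$. In (b) and (c), let $\lambda\to\infty$ sufficiently fast.

(a) If $p=n_1$ and $s=\lambda=1$, then $\liminf\sqrt n\,\inf_{c\in\mathbb R}\mathbb E|\mathcal R_n-c|>0$. So no deterministic approximation improves the rate $n^{-1/2}$ of Corollary 1.

(b) If $p=n_1^2$ and $s=n_1/2$, then $\mathcal R_n^o\to1/4$ in probability. However, $\mathcal R_n$ converges in law to $\frac12\Phi\{\xi/(4\sqrt3)\}$ with $\xi\sim N(0,1)$. Here $p\beta^2=1/4$, so the requirement $p\beta^2\to0$ cannot be relaxed for the uncorrected rule.

(c) If $p/n^3\to\infty$ and $s=c\sqrt{\tau p}$ with $c>0$, the error of the corrected rule of Li et al. (2025) tends to $1/2$ in probability. The error of (2.6) tends to $\Phi(-c/2)$.

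## 3. Discussions

The reduction of SIDA to RLDA does not require uniformly consistent variance estimates or a well-conditioned correlation matrix. For equal sample sizes, or after the correction (2.6), it requires only that both sample sizes grow. By Theorem 1, any limit theorem for the error of Gaussian RLDA with covariance $R$ transfers to SIDA whenever $\nu\log n\to0$.

Three questions remain open. Near the interpolation threshold, a factor $\sqrt{\log n}$ separates the upper bound from the lower bound, and the exponent $K$ has not been optimized. Cross-validated tuning is not covered, because it uses the sample means. Finally, the proofs rely on normality, including the independence of $S_n$ and the sample means.

## Appendix

The letters $C,c$ denote absolute constants, $\|\cdot\|_q$ is the $L^q$ norm of a random variable, and $\preceq$ is the positive semidefinite order. Since $\nu^2\ge\tau\ge1/n$ and error rates lie in $[0,1]$, we may assume in the upper bounds that $n$ is large and $\nu\le1$.

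Let $D_j$ be the diagonal entries of $D$, and put

$$\Pi=(S_n/\lambda+I)^{-1},\qquad F=\mathrm{diag}\{\max(D_j,D_j^{-1})-1\},\qquad H=R^{1/2}\Pi F\Pi R^{1/2}.$$

Since $nD_j$ is chi-squared with $n$ degrees of freedom, Chernoff's bound gives $\mathbb P(F_j>t)\le2\exp[-cn\min\{t^2,\log(1+t)\}]$. Hence, with $\epsilon=C_0\sqrt{\log n/n}$ and $C_0$ large,

$$\|F_j\|_4\le Cn^{-1/2},\qquad \mathbb P(F_j>\epsilon)\le n^{-40}. \tag{A.1}$$

For a fixed matrix $V$ and a random diagonal matrix $F'$,

$$\mathbb E\|V^{\mathrm T}F'V\|_F^2=\sum_{j,k}\mathbb E(F'_jF'_k)(VV^{\mathrm T})_{jk}^2\le\max_j\|F'_j\|_2^2\,\|VV^{\mathrm T}\|_F^2. \tag{A.2}$$

For any $H\succeq0$, the relation $-H\preceq\Delta\preceq H$ implies $\Delta=H^{1/2}OH^{1/2}$ with $\|O\|\le1$. Therefore

$$\|\Delta\|_F\le\|H\|_F,\qquad \|\Delta u\|^2\le\|H\|_F\,u^{\mathrm T}Hu. \tag{A.3}$$

The following lemma takes the place of uniform consistency of the variances.

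**Lemma 1.** *(a) We have $-H\preceq A-B\preceq H$ and $\|(A-B)u\|^2\le\|A\|\,\|F\Pi R^{1/2}u\|^2$.*

*(b) With probability at least $1-C/n$, simultaneously for all $\lambda>0$,*

$$u^{\mathrm T}Hu\le2\epsilon\,u^{\mathrm T}Bu,\qquad \|H\|_F\le2\epsilon\|B\|_F .$$

**Proof.** (a) Let $E=D-I$ and $\Pi_D=(S_n/\lambda+D)^{-1}\preceq D^{-1}$. Then

$$\Pi_D-\Pi=-\Pi_DE\Pi=-\Pi E\Pi+\Pi E\Pi_DE\Pi .$$

Since $E^2D^{-1}-E=D^{-1}-I$, this matrix lies between $\Pi(I-D)\Pi$ and $\Pi(D^{-1}-I)\Pi$. That proves the first claim. The second follows from $\Pi_DR\Pi_D\preceq\|A\|\Pi_D$ and $E^2D^{-1}\preceq F^2$.

(b) Let $F'=\mathrm{diag}(F_j\mathbf 1\{F_j>\epsilon\})$. By (A.1), $\|F_j'\|_2\le n^{-10}$. Since $\Pi^2\preceq\Pi$,

$$\Pi F\Pi\preceq\epsilon\Pi+\Pi F'\Pi. \tag{A.4}$$

Put $k=n^3$. If $p\le k$, then $F'=0$ with probability at least $1-n^{-37}$, and we are done.

Suppose that $p>k$. Let $\rho$ be the $k$th largest eigenvalue of $R$. Let $J$ project onto $k$ leading eigenvectors, and put $J'=I-J$. By functional calculus, define

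$$\Gamma=\min(I,\rho R^{-1})^{1/2},\qquad R'=\Gamma R\Gamma,\qquad t=\mathrm{tr}R',\qquad d=R^{1/2}u.$$

Then $J'\preceq\Gamma^2\preceq I$, $J'RJ'\preceq R'$, $\|R'\|=\rho\le t/k$ and $\|R'\|_F\ge\sqrt k\rho$. Consider the six inequalities

$$\begin{aligned}
&\|X\Gamma^2X^{\mathrm T}-tI\|_F^2\le t^2/4,&&\|X\Gamma^2d\|^2\le t\|\Gamma d\|^2/4,\\
&\mathrm{tr}(JF'J)\le1/n,&&\mathrm{tr}(XJ'F'J'X^{\mathrm T})\le t/n,\\
&d^{\mathrm T}J'F'J'd\le\|\Gamma d\|^2/n,&&\|R^{1/2}J'F'J'R^{1/2}\|_F^2\le\|R'\|_F^2/n^2 .
\end{aligned}$$

In the first row, the left sides have expectations $n(n+1)\mathrm{tr}R'^2\le2t^2/n$ and $n\,d^{\mathrm T}\Gamma R'\Gamma d\le t\|\Gamma d\|^2/n^2$. In the second row, the expectations are at most $n^{-7}$ and, by the Cauchy–Schwarz inequality, $2n^{-9}t$. In the third row, they are at most $n^{-10}\|\Gamma d\|^2$ and, by (A.2), $n^{-20}\|R'\|_F^2$. By Markov's inequality, all six hold with probability at least $1-C/n$. We work on this event, which does not involve $\lambda$.

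For any vector $w$, we have $\Pi w=w-X^{\mathrm T}\alpha$ for some $\alpha\in\mathbb R^n$. Consequently,

$$\sqrt{t/2}\,\|\alpha\|\le\|\Gamma X^{\mathrm T}\alpha\|\le\|\Gamma w\|+\|\Pi w\|,\qquad \Pi w=J\Pi w+J'w-J'X^{\mathrm T}\alpha .$$

It follows that $w^{\mathrm T}\Pi F'\Pi w\le3\{\|\Pi w\|^2/n+w^{\mathrm T}J'F'J'w+t\|\alpha\|^2/n\}$. Thus

$$\Pi F'\Pi\preceq\frac{15}n(\Pi+\Gamma^2)+3J'F'J'. \tag{A.5}$$

Let $\mathcal P$ project onto the range of $\Gamma X^{\mathrm T}$, which has dimension $n$. We have $\|\Pi w\|\ge\|\Gamma\Pi w\|\ge\|(I-\mathcal P)\Gamma w\|$, so $\Pi\succeq\Gamma(I-\mathcal P)\Gamma$. Also $\|\mathcal P\Gamma d\|^2\le(2/t)\|X\Gamma^2d\|^2\le\|\Gamma d\|^2/2$. Hence

$$u^{\mathrm T}Bu\ge\tfrac12\|\Gamma d\|^2,\qquad \|B\|_F\ge\|R'\|_F-\sqrt n\,\rho\ge\tfrac12\|R'\|_F .$$

Combining these bounds with (A.4), (A.5) and the third row above proves both claims with the factor $\epsilon+C/n\le2\epsilon$. ∎

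### A.1. Proof of Theorem 1

For $x>0$, differentiation gives $|\partial_a\Psi|\le C/(|a|+x)$ and $|\partial_x\Psi|\le C|a|/(a^2+x^2)$. Therefore

$$|\Psi(a',x')-\Psi(a,x)|\le C\,\frac{|a'-a|+|x'-x|}{|a|+x}. \tag{A.6}$$

To see this, integrate along the segment when the fraction is at most $1/2$. Otherwise the bound is trivial.

For fixed $M\succ0$, we also have the small-ball bound

$$\mathbb P\{\|M\hat u\|\le t\sigma(M)\}\le2t,\qquad t>0. \tag{A.7}$$

Indeed, put $\omega=1+2b\tau\|M\|_F^2$ for $b>0$. The Gaussian Laplace transform gives

$$\mathbb Ee^{-b\|M\hat u\|^2}\le\omega^{-1/2}e^{-b\|Mu\|^2/\omega}\le\{1+2b\sigma(M)^2\}^{-1/2}.$$

Markov's inequality with $2bt^2\sigma(M)^2=1$ yields (A.7).

Finally, since $\mathrm{tr}M\le\sqrt p\|M\|_F$,

$$\sqrt\tau\,|\beta|\sqrt p\,\|M\|_F\le\nu\sigma(M),\qquad \sqrt\tau\,u^{\mathrm T}Mu\le\nu\{\sigma(M)+|\bar a_i(M)|\}. \tag{A.8}$$

**Lemma 2.** *Let $a\in\mathbb R$ and $\eta>0$ be constants. Let $a'$, $x>0$, $x'>0$ and $\xi\ge0$ be random variables. Suppose that $\mathbb P(x\le t)\le2t$ for all $t>0$, and that*

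$$\|a'-a\|_2\le\eta^2(1+|a|),\qquad |x'-x|\le\eta(1+|a|)+\xi,\qquad \mathbb E\xi\le\eta^2 .$$

*Then $\mathbb E|\Psi(a',x')-\Psi(a,x)|\le C\eta$.*

**Proof.** We may assume $\eta\le1$. If $|a|\ge1$, the claim follows from (A.6).

If $|a|<1$, the event $\{\xi\le\eta,\ x\ge6\eta\}$ has probability at least $1-13\eta$. On this event $|x'-x|\le3\eta\le x/2$. The derivative bounds and the inequality $\min(1,t)\le\sqrt t$ then give

$$|\Psi(a',x')-\Psi(a,x)|\le C\frac{|a'-a|^{1/2}}{x^{1/2}}+C\eta\frac{|a|}{a^2+x^2}.$$

By Hölder's inequality, the first term has expectation at most $C\|a'-a\|_2^{1/2}(\mathbb Ex^{-2/3})^{3/4}\le C\eta$. For the second term, $\mathbb E\{|a|/(a^2+x^2)\}\le2\int_0^\infty|a|(a^2+t^2)^{-1}dt\le\pi$. ∎

Let $\mathcal R^*(M)=\frac12\sum_i\Psi(\bar a_i(M),\|M\hat u\|)$.

**Lemma 3.** *Let $M,M'\succ0$ and $H$ be fixed matrices with $-H\preceq M'-M\preceq H$. Suppose that, for some $L\ge1$,*

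$$u^{\mathrm T}Hu\le L\sqrt\tau\,u^{\mathrm T}Mu,\qquad \|H\|_F\le L\sqrt\tau\|M\|_F .$$

*Then $\mathbb E|\mathcal R(M')-\mathcal R^*(M)|\le CL\sqrt\nu$.*

**Proof.** Fix $i$. Put $\Delta=M'-M$, $\sigma=\sigma(M)$, $\varsigma=\sigma+|\bar a_i(M)|$ and $\eta=3L\sqrt\nu$. We may assume $\eta\le1$. By (A.3) and (A.8),

$$\|\Delta u\|^2\le L^2\tau\|M\|_F\,u^{\mathrm T}Mu\le L^2\nu\sigma\varsigma,\qquad \sqrt\tau\|\Delta\|_F\le L\nu\sigma,$$

$$|\bar a_i(\Delta)|\le u^{\mathrm T}Hu+|\beta|\sqrt p\,\|H\|_F\le2L\nu\varsigma .$$

Thus $\sigma(M')\le3\varsigma$, and (2.1) gives

$$\|a_i(M')-\bar a_i(M)\|_2\le6\sqrt\tau\varsigma+2L\nu\varsigma\le\eta^2\varsigma.$$

By (A.7), Lemma 2 applies with

$$(a,\ a',\ x,\ x',\ \xi)=\sigma^{-1}\big(\bar a_i(M),\ a_i(M'),\ \|M\hat u\|,\ \|M'\hat u\|,\ \sqrt\tau\|\Delta g\|\big).$$

Since $\Psi$ is unchanged when both arguments are divided by $\sigma$, the claim follows. ∎

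To prove Theorem 1, condition on the residuals. They determine $Z$ and $\lambda$, and they are independent of $z_1,z_2$. On the event of Lemma 1(b), Lemma 3 applies with $M=B$ and $L=2C_0\sqrt{\log n}$, both for $M'=A$ and for $M'=B$. The complementary event contributes at most $C/n$. The triangle inequality completes the proof. ∎

### A.2. Proof of Theorem 2

Put $\delta=1-\gamma$, and write $a\lesssim b$ for $a\le C\delta^{-K}b$. Write $\xi=O_*(b)$ if, for each fixed $q$, we have $\|\xi\|_q\le C_q\delta^{-K}b$ whenever $n\ge C_q\delta^{-K}$. The constants may increase from line to line, and such bounds multiply by Hölder's inequality. Only finitely many values of $q$ are used. We may assume $n\ge C\delta^{-K}$, since otherwise the theorem is trivial.

We use three published facts about standard Gaussian matrices.

- For smooth $f$ and $q\ge1$, $\|f(Z)-\mathbb Ef(Z)\|_q\le C_q\big\|\,\|\nabla f(Z)\|_F\big\|_q$ (Pisier, 1986). The same holds for Lipschitz $f$. We call this Poincaré's inequality.
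- $\mathbb E\|ZT^{1/2}\|\le\sqrt{n\|T\|}+\sqrt{\mathrm{tr}\,T}$ (Halko, Martinsson and Tropp, 2011, Proposition 10.1).
- For a $k_1\times k_2$ matrix with $k_2\ge k_1\ge2$ and $l=k_2-k_1+1$, the smallest singular value satisfies $\mathbb P(s_{\min}^{-1}\ge t\,e\sqrt{k_2}/l)\le t^{-l}$ (ibid., Proposition A.3).

The third fact gives

$$\sqrt n/s_{\min}=O_*(1)\qquad\text{if }k_2\le2n\text{ and }k_2-k_1\ge\delta n/4. \tag{A.9}$$

The case $k_1=1$ follows by adding a row.

Let $\theta=\lambda/\kappa=1-\mathrm{tr}\,T/n$, $P=I-T$, $Y=ZT^{1/2}/\sqrt n$ and $|b|_T=\|T^{1/2}b\|$. Define

$$\mathcal G=\begin{pmatrix}P&Y^{\mathrm T}\\Y&-\theta I\end{pmatrix}^{-1}=\begin{pmatrix}G&U^{\mathrm T}\\U&-Q\end{pmatrix},\qquad G=(P+Y^{\mathrm T}Y/\theta)^{-1}.$$

Since $R=\kappa TP^{-1}$, we have $\Pi=P^{1/2}GP^{1/2}$.

**Lemma 4.** *We have $\|\mathcal G\|=O_*(1)$. For fixed vectors $a$ and $b$,*

$$a^{\mathrm T}(G-I)b=O_*(n^{-1/2}|a|_T|b|_T),\qquad |Gb|_T^2=\delta^{-1}|b|_T^2+O_*(n^{-1/2}|b|_T^2).$$

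**Proof.** *Step 1: the norm.* Let $(w,\alpha)=\mathcal G(f_1,f_2)$ with $\|(f_1,f_2)\|=1$, and put $\ell=\|(w,\alpha)\|$. Then

$$w^{\mathrm T}Pw+\theta\|\alpha\|^2=w^{\mathrm T}f_1-\alpha^{\mathrm T}f_2\le\ell,\qquad \|Yw\|^2+\|Y^{\mathrm T}\alpha\|^2\le2+2\ell .$$

Adding these inequalities shows that

$$\|\mathcal G\|\le1+5\max\{\|(\theta I+YY^{\mathrm T})^{-1}\|,\ \|(P+Y^{\mathrm T}Y)^{-1}\|\}.$$

The first inverse has norm at most $4/\delta$ if $\theta\ge\delta/4$. Otherwise, let $T'=2T-T^2$. It satisfies $0\preceq T'\preceq I$, $T'\preceq2T$ and

$$\mathrm{tr}\,T'=n(1+\delta-2\theta)\ge k:=\lceil n(1+\delta/4)\rceil .$$

The matrix $T''=kT'/\mathrm{tr}\,T'$ has trace $k$ and eigenvalues in $[0,1]$. It is therefore a convex combination of orthogonal projections of rank $k$. We have $YY^{\mathrm T}\succeq ZT''Z^{\mathrm T}/(2n)$, and $M\mapsto\lambda_{\min}(M)^{-q}$ is convex on positive definite matrices. So (A.9) shows that the first inverse is $O_*(1)$.

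For the second inverse, split any vector as $w=w_1+w_2$, where $w_1$ is its projection onto the eigenvectors of $T$ with eigenvalue above $1-\delta/4$. There are at most $n\gamma/(1-\delta/2)\le n(1-\delta/2)$ such eigenvectors. Let $s_{\min}$ be the smallest singular value of $Z$ restricted to their span. Then

$$\|w_2\|^2\le\frac4\delta\,w^{\mathrm T}Pw,\qquad \|w_1\|\le\frac{2\sqrt n}{s_{\min}}\big(\|Yw\|+\|Y\|\|w_2\|\big).$$

The first two Gaussian facts give $\|Y\|=O_*(1)$. By (A.9), the second inverse is also $O_*(1)$.

*Step 2: fluctuations.* Put $w=Gb$ and $\alpha=Ub$. Then $(w-b,\alpha)=\mathcal G(Tb,-Yb)$. Since $\|Yb\|=O_*(|b|_T)$,

$$|w|_T+\|\alpha\|=O_*(|b|_T). \tag{A.10}$$

Differentiating the inverse gives

$$\begin{aligned}dG&=-G\,dY^{\mathrm T}U-U^{\mathrm T}dY\,G,\\ dU&=-U\,dY^{\mathrm T}U+Q\,dY\,G,\\ dQ&=-U\,dY^{\mathrm T}Q-Q\,dY\,U^{\mathrm T},\end{aligned} \tag{A.11}$$

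where $dY=dZ\,T^{1/2}/\sqrt n$. Let $m=\mathrm{tr}\,Q/n$. By (A.10) and (A.11), the gradients of $a^{\mathrm T}Gb$, $|w|_T^2$ and $m$ with respect to $Z$ have norms

$$O_*(n^{-1/2}|a|_T|b|_T),\qquad O_*(n^{-1/2}|b|_T^2),\qquad O_*(n^{-1}),$$

respectively. Poincaré's inequality gives the same bounds for their deviations from their means. It remains to compute the means.

*Step 3: the mean of $G$.* The definition of $\mathcal G$ gives

$$PG+Y^{\mathrm T}U=I,\qquad YG=\theta U,\qquad YU^{\mathrm T}+\theta Q=I. \tag{A.12}$$

Put $\bar m=\mathbb Em$. Gaussian integration by parts and (A.11) yield

$$\mathbb E(Y^{\mathrm T}U)=T(\bar m\,\mathbb EG-\mathcal E),\qquad \mathcal E=\mathbb E\{U^{\mathrm T}U/n-(m-\bar m)G\},\qquad \|\mathcal E\|\lesssim n^{-1}.$$

In an eigenbasis of $T$, the law of $Y$ is invariant under sign changes of its columns. So $\mathbb EG$ and $\mathcal E$ are diagonal in that basis.

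The first identity in (A.12) and the trace of the third now give

$$(P+\bar mT)\,\mathbb EG=I+T\mathcal E,\qquad \bar m\{\theta+\mathrm{tr}(T\,\mathbb EG)/n\}=1+O_*(n^{-1}).$$

The second equation and Step 1 imply $1\lesssim\bar m\lesssim1$. Substitute the first equation into the second and subtract (2.2). With $t_j$ the eigenvalues of $T$, this gives

$$(\bar m-1)\Big\{\theta+\frac1n\sum_j\frac{t_j(1-t_j)}{1-t_j+\bar mt_j}\Big\}=O_*(n^{-1}).$$

The expression in braces is at least $\delta/\max(1,\bar m)$, so $|\bar m-1|\lesssim n^{-1}$. Hence

$$\mathbb EG-I=(P+\bar mT)^{-1}T\{\mathcal E+(1-\bar m)I\}$$

is diagonal with entries $O_*(t_j/n)$. This proves the first estimate.

*Step 4: the mean of $|w|_T^2$.* For $M\in\{I,T\}$, integration by parts gives

$$\mathbb E(\alpha^{\mathrm T}YMw)=\mathbb E\Big\{m\,w^{\mathrm T}TMw-\frac{\mathrm{tr}(TMG)}n\|\alpha\|^2-\frac2n\alpha^{\mathrm T}UTMw\Big\}.$$

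By the first estimate, $\mathrm{tr}(TMG)/n=\mathrm{tr}(TM)/n+O_*(n^{-1/2})$. Write $\approx$ for equality up to $O_*(n^{-1/2}|b|_T^2)$. Using (A.10) and $m=1+O_*(n^{-1})$, we obtain

$$\mathbb E(\alpha^{\mathrm T}YMw)\approx\mathbb E(w^{\mathrm T}TMw)-\frac{\mathrm{tr}(TM)}n\,\mathbb E\|\alpha\|^2 .$$

Taking $M=I$ and using $Yw=\theta\alpha$ gives $\mathbb E\|\alpha\|^2\approx\mathbb E|w|_T^2$. Taking $M=T$ and using $Y^{\mathrm T}\alpha=b-Pw$ gives $|b|_T^2\approx\mathbb E|w|_T^2-\gamma\,\mathbb E\|\alpha\|^2$. Thus $\delta\,\mathbb E|w|_T^2\approx|b|_T^2$. ∎

For the rest of this subsection, divide $A$, $B$ and $H$ by $\kappa$. This changes no error rate. With $V=P^{1/2}GT^{1/2}$, we then have

$$B=T^{1/2}GT^{1/2},\qquad H=V^{\mathrm T}FV,\qquad \|(A-B)u\|^2\le\|A\|\,\|FVu\|^2. \tag{A.13}$$

Put $s=u^{\mathrm T}Tu$. The next lemma removes the logarithm from Lemma 1.

**Lemma 5.** *We have $\mathbb E\|FVu\|^2\lesssim\tau s$, $\ \mathbb E\,u^{\mathrm T}Hu\lesssim\sqrt\tau s$ and $\ \mathbb E\|H\|_F\lesssim\sqrt\tau\|T\|_F$.*

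**Proof.** Write $V=V_0+V_1$, where $V_0=P^{1/2}T^{1/2}$. For fixed $x$, Lemma 4 gives $\|(V_1x)_j\|_4\lesssim n^{-1/2}T_{jj}^{1/2}\|Tx\|$. By (A.1) and $\mathrm{tr}\,T\le n$,

$$\mathbb E\|FV_1x\|^2\le\sum_j\|F_j\|_4^2\,\|(V_1x)_j\|_4^2\lesssim n^{-1}\|Tx\|^2. \tag{A.14}$$

Also $\mathbb E\|FV_0u\|^2\le Cs/n$ and $\|Tu\|^2\le s$. This proves the first bound. The second follows from $u^{\mathrm T}Hu\le\|G\|\sqrt s\,\|FVu\|$.

For the third, use $H\preceq2V_0FV_0+2V_1^{\mathrm T}FV_1$. The first term is controlled by (A.2). For the second, $\|V_1^{\mathrm T}FV_1\|_F\le(1+\|G\|)\|FV_1\|_F$. Summing (A.14) over an orthonormal basis gives $\mathbb E\|FV_1\|_F^2\lesssim\|T\|_F^2/n$. ∎

Fix $i$, and put $\sigma=\sigma(T)$ and $\varsigma=\sigma+|\bar a_i(T)|$. For fixed $x$, Lemma 4 gives

$$x^{\mathrm T}(B-T)x=O_*(\sqrt\tau\,x^{\mathrm T}Tx),\qquad \|Bx\|^2=\{\delta^{-1}+O_*(\sqrt\tau)\}\|Tx\|^2. \tag{A.15}$$

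These estimates can be summed over an orthonormal basis. They can also be applied conditionally on $x=\hat u$, which is independent of $Z$. With (A.8), they give

$$\|\bar a_i(B)-\bar a_i(T)\|_2\lesssim\nu\varsigma,\qquad \mathbb E\big|\|B\hat u\|-\delta^{-1/2}\|T\hat u\|\big|\lesssim\nu\sigma,\qquad \mathbb E\sigma(B)\lesssim\sigma. \tag{A.16}$$

**Proof of (2.4).** Let $\Delta=A-B$. By (A.3) and Lemma 5,

$$\mathbb E\|A\|\le\mathbb E\|B\|+\mathbb E\|H\|_F\lesssim\|T\|+\sigma.$$

The Cauchy–Schwarz inequality, (A.13), Lemma 5 and (A.8) then give

$$\mathbb E\|\Delta u\|\lesssim\{(\|T\|+\sigma)\tau s\}^{1/2}\le\{(\chi+\nu)\sigma\cdot\nu\varsigma\}^{1/2}\le(\nu+\chi)\varsigma .$$

Similarly, (A.3), Lemma 5 and (A.8) give $\sqrt\tau\,\mathbb E\|\Delta\|_F\lesssim\nu\sigma$ and $\mathbb E|\bar a_i(\Delta)|\lesssim\nu\varsigma$. Hence

$$\mathbb E\|\Delta\hat u\|\le\mathbb E\sigma(\Delta)\lesssim(\nu+\chi)\varsigma,\qquad \mathbb E\sigma(A)\lesssim\varsigma.$$

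By (2.1), $\mathbb E|a_i(A)-\bar a_i(A)|\lesssim\nu\varsigma$ and $\mathbb E|\|T\hat u\|-\sigma|\le2\chi\sigma$. Combining these bounds with (A.16) yields

$$\mathbb E|a_i(A)-\bar a_i(T)|+\mathbb E\big|\|A\hat u\|-\delta^{-1/2}\sigma\big|\lesssim(\nu+\chi)\varsigma. \tag{A.17}$$

Now apply (A.6) at $(a,x)=(\bar a_i(T),\delta^{-1/2}\sigma)$, where $|a|+x\ge\varsigma$. ∎

**Proof of (2.5).** By (A.15), the event $\{u^{\mathrm T}Bu\ge s/2,\ \|B\|_F\ge\|T\|_F/2\}$ fails with probability $\lesssim\sqrt\tau$. On this event, Lemma 3 applies conditionally on $Z$, with $M=B$, $M'\in\{A,B\}$ and

$$L=1+\frac2{\sqrt\tau}\Big(\frac{u^{\mathrm T}Hu}s+\frac{\|H\|_F}{\|T\|_F}\Big),$$

where $0/0=0$. Lemma 5 gives $\mathbb EL\lesssim1$. Therefore

$$\mathbb E|\mathcal R_n-\mathcal R^*(B)|+\mathbb E|\mathcal R_n^o-\mathcal R^*(B)|\lesssim\sqrt\nu .$$

By (A.7) and (A.16), Lemma 2 applies with $\eta=C\delta^{-K}\sqrt\nu$, $\xi=|x'-x|$ and

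$$(a,\ a',\ x,\ x')=\sigma^{-1}\big(\bar a_i(T),\ \bar a_i(B),\ \delta^{-1/2}\|T\hat u\|,\ \|B\hat u\|\big).$$

It gives $\mathbb E|\mathcal R^*(B)-\tilde{\mathcal R}_n|\lesssim\sqrt\nu$, which completes the proof. ∎

### A.3. Proofs of Proposition 1 and Examples 2 and 3

**Proof of Proposition 1.** By the Helmert transformation, $r=R^{1/2}z_0$ with $z_0\sim N(0,I)$. The matrix $(n-1)S_n'$ is Wishart with $n-1$ degrees of freedom, and $z_0,z_1,z_2,S_n'$ are independent.

Build $A$ and $B$ from $S_n'$. The two error rates are then $\mathcal R(A)$ and $\mathcal R(B)$, with $a_i(M)$ replaced by

$$a_i(M)-(-1)^i\beta\,z_0^{\mathrm T}Mz_0 .$$

This variable has mean $u^{\mathrm T}Mu$. Its variance is at most

$$4\tau\|Mu\|^2+2(n_1^{-2}+n_2^{-2}+\beta^2)\|M\|_F^2\le4\tau\sigma(M)^2.$$

So (2.1) holds with $\beta=0$ in $\bar a_i$. The proofs above use the numerators only through (2.1). They relate $\tau$ to the degrees of freedom only through $\tau\ge1/n$, and we also have $\tau\ge1/(n-1)$. Hence they apply unchanged. ∎

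**Proof for Example 2.** Since $R_0v=0$, we have $u=v$ and $\hat u=v+h^2g$. Let $T_1=R(R+I)^{-1}$ and $W=Z^{\mathrm T}Z/n=I+O_p(h^2)$. Then $B=T_1-B(W-I)T_1$, and $T=T_1+O(h^4)$ by (2.3). With $y=v+R_0(R_0+I)^{-1}g$, it follows that

$$B\hat u=h^2y+O_p(h^4),\qquad T\hat u=h^2y+O_p(h^4),\qquad u^{\mathrm T}Tu=h^2+O(h^4).$$

Next, $R^{1/2}\hat u=hv+O_p(h^2)$ and $S_n=R_0+O_p(h^2)$. Therefore

$$(A-B)\hat u=-R^{1/2}(S_n+D)^{-1}(D-I)(S_n+I)^{-1}R^{1/2}\hat u=-h^3\zeta+O_p(h^4),$$

where $\zeta=h^{-2}R_0^{1/2}(R_0+I)^{-1}(D-I)v$ is orthogonal to $v$.

Also $a_i(M)=v^{\mathrm T}M\hat u+O_p(h^2)\|M\hat u\|$. Let $f(w)=\Psi(v^{\mathrm T}w,\|w\|)$. Then $\mathcal R_n^o$ and $\tilde{\mathcal R}_n$ both equal $f(y)+O_p(h^2)$, whereas

$$\mathcal R_n=f(y-h\zeta)+O_p(h^2)=f(y)-h\,\Phi'\Big(\frac1{2\|y\|}\Big)\frac{y^{\mathrm T}\zeta}{2\|y\|^3}+O_p(h^2).$$

The vector $h^{-2}(D_j-1)_{j\le3}$ is independent of $y$. It is asymptotically centered normal, with covariances $(R_0)_{jk}^2/2$. The matrix with entries $(R_0)_{jk}^2$ has determinant $1/2$, and no coordinate of $v$ is zero. Thus $y-v$ and the limit of $\zeta$ are independent nondegenerate Gaussian vectors in the plane $v^\perp$. Their inner product is almost surely nonzero. Finally, $f(y)=\Phi\{-1/(2\|y\|)\}$ is nondegenerate. ∎

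**Proof for Example 3.** (a) Write

$$\frac{z_1}{\sqrt{n_1}}+\frac{z_2}{\sqrt{n_2}}=\frac\beta{\sqrt\tau}\,g+\frac2{\sqrt{n+2}}\,g',$$

where $g'\sim N(0,I)$ is independent of $(g,Z)$. Then

$$\mathcal R_n=\frac12\sum_i\Phi\{-m_i-(-1)^i\xi/\sqrt{n+2}\},$$

where $m_1,m_2$ are functions of $(g,Z)$, and $\xi=g'^{\mathrm T}A\hat u/\|A\hat u\|\sim N(0,1)$ is independent of them.

Here $T$ is a multiple of $I$, $\beta p=1/2$, and $\gamma$ converges to a limit below $1$. By (A.17), $m_i\to m_i^*$ in probability, with $0<m_1^*<m_2^*$. Replacing $\xi$ by $-\xi$ gives a variable $\mathcal R_n'$ with the same law as $\mathcal R_n$, and

$$\sqrt n(\mathcal R_n-\mathcal R_n')\to\{\Phi'(m_1^*)-\Phi'(m_2^*)\}\,\xi\quad\text{in law}.$$

The claim follows because $2\mathbb E|\mathcal R_n-c|\ge\mathbb E|\mathcal R_n-\mathcal R_n'|$ for every $c$.

For (b) and (c), fix $n,p$ and let $\lambda\to\infty$. Then $A\to D^{-1}$ and $B\to I$ almost surely. Taking $\lambda$ large enough for each $n$, we may work with these limits at a cost of $o_p(1)$ in every error rate. The $D_j$ are independent, so

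$$\mathrm{tr}A-p=\frac{2p}{n-2}+O_p(\sqrt{p/n}),\qquad \|A\|_F^2=p\{1+o_p(1)\},\qquad \|A\|^4\le\mathrm{tr}A^4=O_p(p).$$

Let $\sigma^2=s+\tau p$. For $M\in\{A,B\}$, (2.1) gives $\|M\hat u\|=\sigma\{1+o_p(1)\}$ and $a_i(M)=\bar a_i(M)+o_p(\sigma)$.

(b) Here $s=\beta p$ and $\sigma^2=2n_1$. For both matrices, $\bar a_2/\sigma\to\infty$. Moreover, $\bar a_1(B)=0$ and $\bar a_1(A)=s(D_1^{-1}-1)+O_p(1)$. Since $\sqrt{n/2}\,(D_1^{-1}-1)$ is asymptotically standard normal, $\bar a_1(A)/(2\sigma)$ converges in law to $N(0,1/48)$.

(c) Here $\sigma^2\sim\tau p$. Let $\hat R$ be the sample correlation matrix, and put $\hat d=p-\mathrm{tr}(\hat R/\lambda+I)^{-1}$. Li et al. (2025) add $\hat\alpha=\beta\hat d/\{2(1-\hat d/n)\}$ to the left side of (1.1). As $\lambda\to\infty$, $2\lambda\hat\alpha\to\beta p$. Their corrected numerators are therefore

$$s/D_1+(-1)^i\beta(\mathrm{tr}A-p)+o_p(\sigma).$$

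The ratio $\beta(\mathrm{tr}A-p)/\sigma$ has order $\sqrt{p/n^3}\to\infty$, while $s/\sigma\to c$. So one class error tends to $1$ and the other to $0$. For rule (2.6), the proof of Proposition 1 shows that both numerators equal $s+o_p(\sigma)$. Its error thus tends to $\Phi(-c/2)$. ∎
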